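# Penalty parameters for which the generalized $C_p$ criterion makes multivariate ridge regression dominate least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal multivariate ridge regression with unknown covariance matrix, where the ridge parameter is the global minimizer of the generalized $C_p$ ($GC_p$) criterion. Nagai (2013) chose the penalty parameter of this criterion from a large-sample expansion of the predicted mean squared error (PMSE). We give finite-sample results that hold for all values of the unknown parameters. Let $n$, $k$ and $p$ be the numbers of observations, regressors and responses, let $\nu=n-k-p\ge3$, and let the design have full rank. We find a necessary and sufficient condition on the design for some fixed penalty parameter to give dominance over least squares. One penalty parameter works for all designs if and only if $p\ge3$. When $k$ is large and $3\le p\le k^\beta$ for a fixed $\beta<3$, the relative amount by which it must exceed the value in the modified $C_p$ criterion has exact order $p^{-2/3}+(\log k/\nu)^{1/2}+\log k/\nu$. We also find the leading constant when the first of these terms is negligible.

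*Mathematics Subject Classification.* Primary 62J07; Secondary 62H12, 62C20.

*Key words and phrases.* Dominance; Generalized $C_p$ criterion; Multivariate linear regression; Penalty parameter; Ridge regression.

## 1. Introduction

We consider the model
$$\boldsymbol Y\sim N_{n\times p}(\mathbf 1_n\boldsymbol\mu'+\boldsymbol X\boldsymbol\Xi,\ \boldsymbol\Sigma\otimes \boldsymbol I_n).$$
The $n\times k$ design $\boldsymbol X$ is non-random, has rank $k$, and satisfies $\boldsymbol X'\mathbf 1_n=\mathbf 0_k$. The parameters $\boldsymbol\mu$, $\boldsymbol\Xi$ and $\boldsymbol\Sigma>0$ are unknown. We assume throughout that $\nu=n-k-p\ge3$, and we put $m=n-k-1$.

With $\boldsymbol M_\theta=\boldsymbol X'\boldsymbol X+\theta \boldsymbol I_k$, the ridge predictor is
$$\hat{\boldsymbol Y}_\theta=(\mathbf 1_n\mathbf 1_n'/n+\boldsymbol X\boldsymbol M_\theta^{-1}\boldsymbol X')\boldsymbol Y,\qquad \theta\in[0,\infty].$$
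The PMSE of a predictor $\hat{\boldsymbol Y}$ is $E[\operatorname{tr}\{(\boldsymbol Y^\circ-\hat{\boldsymbol Y})'(\boldsymbol Y^\circ-\hat{\boldsymbol Y})\boldsymbol\Sigma^{-1}\}]$, where $\boldsymbol Y^\circ$ is an independent copy of $\boldsymbol Y$. The least squares (LS) predictor $\hat{\boldsymbol Y}_0$ has PMSE $(n+k+1)p$.

Yanagihara and Satoh (2010) gave a $C_p$ criterion and an unbiased modified $C_p$ ($MC_p$) criterion for choosing $\theta$. Nagai (2013) placed both in the $GC_p$ family, indexed by a penalty parameter $\lambda$, and asked which $\lambda$ gives a small PMSE after $\theta$ has been selected. His Theorem 5 answers this to order $n^{-1}$, for fixed $k$, $p$ and $\boldsymbol\Xi$, with the eigenvalues of $\boldsymbol X'\boldsymbol X$ of order $n$. It gives no guarantee at a given sample size or under strong multicollinearity. Its derivation also differentiates the selected $\theta$ with respect to the data, although a global minimizer can jump.

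Dominance over LS is known for specially constructed adaptive ridge and generalized ridge estimators (Brown and Zidek, 1980; Casella, 1980; Srivastava and Kubokawa, 2005; Mori and Suzuki, 2018). For the minimizer of $C_p$, Li (1986) and Kneip (1994) proved asymptotic optimality and oracle inequalities. Bellec and Yang (2019) obtained a constant remainder by averaging ridge fits. Such bounds do not imply dominance, because the gain of the best ridge predictor over LS can be arbitrarily small. The closest work is that of Tibshirani and Rosset (2019). They proved dominance for the $C_p$ minimizer with equal eigenvalues, known variance and dimension at least five. They left general ridge regression open and pointed to the jumps as an obstacle.

We treat the global minimizer of $GC_p$, jumps included, and obtain three results.

- (A given design): We characterize the designs for which some fixed $\lambda$ gives dominance, and we bound the reduction of the PMSE from below.
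- (All designs): For $p\ge3$, we give a range of $\lambda$, depending only on $(n,k,p)$, in which dominance holds for every design.
- (Sharpness): For large $k$ and $3\le p\le k^\beta$ with $\beta<3$, we locate the lower end of this range to the exact order, and in one regime to the exact constant.

Section 2 puts the criterion in canonical form. Section 3 states the theorems, and Section 4 applies them to existing criteria. The proofs are in the Appendix.

## 2. Generalized $C_p$ criterion

Let $\boldsymbol W_\theta=(\boldsymbol Y-\hat{\boldsymbol Y}_\theta)'(\boldsymbol Y-\hat{\boldsymbol Y}_\theta)$ and $\boldsymbol S=\boldsymbol W_0/m$. For $\lambda>0$, let $\hat\theta$ be any measurable global minimizer over $[0,\infty]$ of
$$GC_p(\theta,\lambda)=\lambda\operatorname{tr}(\boldsymbol W_\theta \boldsymbol S^{-1})+2p\operatorname{tr}(\boldsymbol M_\theta^{-1}\boldsymbol M_0).$$
We write
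$$\lambda=c_{\rm M}\gamma,\qquad c_{\rm M}=(\nu-2)/m,\qquad \Delta=\mathrm{PMSE}[\hat{\boldsymbol Y}_{\hat\theta}]-(n+k+1)p .$$
The $MC_p$ criterion has $\gamma=1$, and the $C_p$ criterion has $\gamma=1/c_{\rm M}$.

Let $d_1\le\dots\le d_k$ be the eigenvalues of $\boldsymbol X'\boldsymbol X$, with orthonormal eigenvectors $\boldsymbol g_j$. Put
$$\boldsymbol z_j=d_j^{-1/2}\boldsymbol\Sigma^{-1/2}\boldsymbol Y'\boldsymbol X\boldsymbol g_j=\boldsymbol\zeta_j+\boldsymbol\varepsilon_j,\qquad \boldsymbol\zeta_j=E[\boldsymbol z_j],\qquad \boldsymbol S_0=\boldsymbol\Sigma^{-1/2}\boldsymbol S\boldsymbol\Sigma^{-1/2}.$$
The $\boldsymbol\varepsilon_j\sim N_p(\mathbf 0,\boldsymbol I_p)$ and $m\boldsymbol S_0\sim W_p(m,\boldsymbol I_p)$ are independent. Define
$$y_j=\|\boldsymbol z_j\|^2,\qquad t_j=c_{\rm M}\boldsymbol z_j'\boldsymbol S_0^{-1}\boldsymbol z_j,\qquad U_j=y_j/t_j .$$
Each $U_j$ is independent of $\boldsymbol Z=(\boldsymbol z_1,\dots,\boldsymbol z_k)$ and is distributed as $U=\chi^2_\nu/(\nu-2)$ (Muirhead, 1982, Theorem 3.2.12). The $U_j$ are not mutually independent.

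With $w_j=w_j(\theta)=\theta/(d_j+\theta)$, let
$$T(\theta)=\sum_j w_j^2y_j,\qquad \hat T(\theta)=\sum_j w_j^2t_j,\qquad \xi(\theta)=\sum_j w_j(\boldsymbol z_j'\boldsymbol\varepsilon_j-p).$$
Ridge regression estimates $\boldsymbol\zeta_j$ by $(1-w_j)\boldsymbol z_j$. Therefore
$$F(\theta):=GC_p(\theta,\lambda)-GC_p(0,\lambda)=\gamma\hat T(\theta)-2p\sum_jw_j, \tag{1}$$
$$\Delta=E[L(\hat\theta)],\qquad L(\theta):=T(\theta)-2p\sum_jw_j-2\xi(\theta). \tag{2}$$
Our results are stated in terms of
$$e_j=\frac{d_1}{d_j},\qquad r=p\sum_je_j,\qquad A=\sum_je_j^2(\|\boldsymbol\zeta_j\|^2+p),\qquad \psi(x)=E[U(U-x)_+].$$
Note that $p\le r\le kp$ and that $\psi(x)\to0$ as $x\to\infty$.

## 3. Choice of the penalty in the $GC_p$ criterion

### 3.1. Dominance for a given design

**Theorem 1.** *For a given design, there is a $\gamma>0$ such that $\Delta\le0$ for all $(\boldsymbol\mu,\boldsymbol\Xi,\boldsymbol\Sigma)$ if and only if $r>2$. More precisely:*

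(i) *If $\Delta\le0$ for all parameters, then $\gamma(2r-4)\ge r(\nu+2)/(\nu-2)$.*

(ii) *Let $r>2$. There are $K,c>0$ with the following property. If some $x\ge1$ satisfies*
$$(kp/r)^2\psi(x)\le x/K,\qquad \gamma\ge x+Kx^{4/5}r^{-2/3}, \tag{3}$$
*then, for all parameters,*
$$\Delta\le-c\,\frac{r^2}{\gamma A+r}. \tag{4}$$
*For $p\ge3$, the constants $K$ and $c$ are absolute. For $p\le2$, they depend only on $p$ and $e_1,\dots,e_k$.*

The proof is in Appendix A.3. The condition $r>2$ has the form of the trace condition of Bock (1975) for Stein-type estimators. In the setting of Nagai's Theorem 5, the right side of (4) is of order $n^{-1}$, like the leading term of his expansion. Here, however, there is no remainder term.

### 3.2. A penalty for all designs

**Definition 1.** Given $(n,k,p)$, we call $\gamma$ *safe* if $\Delta\le0$ for every design and all parameters.

For $y\ge\nu$, let $I(y)=\{y-\nu-\nu\log(y/\nu)\}/2$. Define $\ell$, $u\ge\nu$ and $q>1$ by
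$$\ell=\max\{0,\log(k^2/\sqrt\nu)\},\qquad I(u)=\ell,\qquad q=\frac u{\nu-2}.$$

**Theorem 2.** *If $p\le2$, no $\gamma$ is safe. There are absolute constants $C_0$ and $C$ such that, if $p\ge3$ and*
$$\gamma\ge q+C_0(\nu^{-1/2}+q^{4/5}p^{-2/3}), \tag{5}$$
*then $\gamma$ is safe, (4) holds, and, for every design and all parameters,*
$$\mathrm{PMSE}[\hat{\boldsymbol Y}_{\hat\theta}]\le\Big\{1+\frac{2(\gamma-1)k+C}{n}\Big\}\min_{\theta\in[0,\infty]}\mathrm{PMSE}[\hat{\boldsymbol Y}_\theta]. \tag{6}$$

The proof is in Appendix A.4. The bound (6) worsens as $\gamma$ grows, so we next ask how small a safe $\gamma$ can be.

### 3.3. The smallest safe penalty

Put
$$\rho=p^{-2/3}+\Big(\frac{\log k}\nu\Big)^{1/2}+\frac{\log k}\nu .$$

**Theorem 3.** *Fix $0<\beta<3$ and suppose that $3\le p\le k^\beta$.*

(i) *There are positive $c_1$, $C_1$ and $k_0$, depending only on $\beta$, such that for $k\ge k_0$ every $\gamma\ge1+C_1\rho$ is safe and no $\gamma\le1+c_1\rho$ is safe.*

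(ii) *Consider a sequence of triples $(n,k,p)$ with $k\to\infty$ and $(q-1)p^{2/3}\to\infty$, and fix $0<\eta<1$. Eventually, every $\gamma\ge1+(1+\eta)(q-1)$ is safe and no $\gamma\le1+(1-\eta)(q-1)$ is safe.*

The proof is in Appendices A.5 and A.6. The term $p^{-2/3}$ is the cost of choosing between competing local minima of the criterion. The other two terms are the cost of estimating $\boldsymbol\Sigma$.

## 4. Comparison with existing criteria

From his Theorem 5, Nagai (2013) derived the bias-corrected plug-in choice
$$\hat\lambda_{\rm M}=c_{\rm M}\Big\{1-\frac{2\operatorname{tr}(\boldsymbol M_0^{-4}\boldsymbol V)}{p\operatorname{tr}(\boldsymbol M_0^{-3}\boldsymbol V)\operatorname{tr}(\boldsymbol M_0^{-1})}\Big\}^{-1},\qquad \boldsymbol V=\boldsymbol X'\boldsymbol Y\boldsymbol S^{-1}\boldsymbol Y'\boldsymbol X .$$

**Corollary 1.** *Under the assumptions of Theorem 3(i), including $k\ge k_0$, the following hold.*

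(a) *The $MC_p$ criterion is not safe.*

(b) *The $C_p$ criterion is safe if $(p+1)/(\nu-2)\ge C_1\rho$, and it is not safe if $(p+1)/(\nu-2)\le c_1\rho$.*

(c) *If $2/(p-2)\le c_1\rho$, which holds for all sufficiently large $p$, then $\hat\lambda_{\rm M}$ gives a larger PMSE than LS for some design and parameters.*

Two examples illustrate Theorem 3(ii). If $p\ge3$ and $\nu$ are fixed and $k\to\infty$, then $u\sim4\log k$, and the threshold is
$$\lambda\sim\frac{4\log k}{n-k-1}.$$
If $k/n$ and $p/n$ have positive limits whose sum is less than one, then $\ell\sim\frac32\log n$ and $u-\nu\sim2\sqrt{\nu\ell}$. The threshold is then
$$\lambda=c_{\rm M}\Big\{1+(1+o(1))\sqrt{6\log n/\nu}\Big\}.$$
In this second regime, the biased $C_p$ criterion is eventually safe, while the unbiased $MC_p$ criterion is not. A penalty slightly above the threshold dominates LS, and by (6) it also attains the best ridge PMSE up to a factor $1+o(1)$, uniformly over designs and parameters.

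We have not evaluated the constants $K$, $C_0$, $c_1$ and $C_1$ numerically. We also do not determine the leading constant when $p^{-2/3}$ is not negligible, or the order of the threshold outside the range of Theorem 3.

## A. Appendix

We rescale $\theta$ so that $d_1=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Put $Q(\theta)=E[T(\theta)]$ and $\xi^*(\theta)=\sup_{\theta'\le\theta}|\xi(\theta')|$.

### A.1. Auxiliary lemmas

**Lemma 1.** *Let $T=\sum c_jy_j$ with constants $c_j\in[0,1]$, and let $Q=E[T]>0$. Then $\Pr(T\le Q-h)\le e^{-h^2/(8Q)}$ for $h>0$. Suppose also that $T\ge by$, where $b>0$ and $y$ is noncentral chi-square with at least three degrees of freedom. Then $E[T^{-4/3}]\le C$ and $E[T^{-1}]\le C/Q$, where $C$ depends only on $b$.*

*Proof.* For $s>0$,
$$E[e^{-sT}]=\prod_j(1+2sc_j)^{-p/2}\exp\Big(-\frac{sc_j\|\boldsymbol\zeta_j\|^2}{1+2sc_j}\Big)\le e^{-sQ/(1+2s)}\le e^{-sQ+2s^2Q}.$$
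Markov's inequality with $s=h/(4Q)$ gives the tail bound. Since $y$ is stochastically at least $\chi_3^2$, we have $E[T^{-4/3}]\le C$. Hölder's inequality then gives $E[T^{-1}]\le2/Q+C\Pr(T<Q/2)^{1/4}\le C/Q$. ∎

**Lemma 2.** *Let $V=\sum c_jy_j/\sum c_jt_j$ with constants $c_j\ge0$, not all zero, and let $x\ge1$. Conditionally on $\boldsymbol Z$,*
$$E[V^{-1}]=1,\qquad E|V^{-1}-1|\le C\nu^{-1/2},\qquad E[V^3]\le C,$$
$$E[V(V-x)_+]\le\psi(x),\qquad E[(1-x/U_j)_+\max(1,V)^2]\le\psi(x).$$

*Proof.* We have $V^{-1}=\sum\pi_i/U_i$, where $\pi_i\propto c_iy_i$ is a probability vector determined by $\boldsymbol Z$. Hence $V\le\sum\pi_iU_i$. Moreover, $E[U^{-1}]=1$, $E[U^3]\le C$, and $\operatorname{Var}(U^{-1})=2/(\nu-4)$ for $\nu\ge5$. For $\nu\le4$, we use $E|U^{-1}-1|\le2$. Jensen's inequality gives the first four claims.

For the last claim, use $\max(1,V)^2\le\sum\pi_i\max(1,U_i)^2$ and the rearrangement inequality $E[f(U_j)g(U_i)]\le E[f(U)g(U)]$, valid for nonnegative nondecreasing $f$ and $g$. ∎

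The next lemma uses the ordering of the ridge family, as in Kneip (1994).

**Lemma 3.** *For $s\ge2$ and $0<\theta\le\infty$, we have $E[\xi^*(\theta)^s]\le C_sQ(\theta)^{s/2}$.*

*Proof.* For $\theta'\le\theta$, the ratio $w_j(\theta')/w_j(\theta)$ lies in $[0,1]$ and is nonincreasing in $j$. Summation by parts gives
$$\xi^*(\theta)\le\max_i\Big|\sum_{j\le i}w_j(\theta)(\boldsymbol z_j'\boldsymbol\varepsilon_j-p)\Big|.$$
The summands are independent and centered, with total variance at most $2Q(\theta)$. Apply Doob's inequality, and then the bound $\|f\|_s\le(s-1)\|f\|_2$ for polynomials $f$ of degree at most two in Gaussian variables (Janson, 1997, Theorem 5.10). ∎

### A.2. The minimizer over a short interval

Fix $0<\theta_0\le1/30$ and put $v_j=1-w_j=(1+\theta e_j)^{-1}$. From (1),
$$\tfrac12F'=\gamma\theta\sum t_je_j^2v_j^3-p\sum e_jv_j^2,\qquad \tfrac12F''=\gamma\sum t_je_j^2v_j^3(1-3w_j)+2p\sum e_j^2v_j^3 .$$
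Thus $F$ is strongly convex on $[0,\theta_0]$. Its minimizer $\bar\theta$ on this interval is positive and is a Lipschitz function of $(t_1,\dots,t_k)$. We have $\hat\theta=\bar\theta$ unless $\hat\theta>\theta_0$.

Put $a=\sum e_j^2y_j$, $\hat a=\sum e_j^2t_j$, $V_0=a/\hat a$ and $g=\min\{\theta_0,r/(\gamma a)\}$. Since $F'(\bar\theta)\le0$, with equality when $\bar\theta<\theta_0$,
$$\gamma\bar\theta\hat a\le1.2r,\qquad 0.9\min(1,V_0)\,g\le\bar\theta\le1.2\max(1,V_0)\,g. \tag{7}$$
By Lemma 2, $E[\min(1,V_0)\mid \boldsymbol Z]\ge1/E[\max(1,V_0^{-1})\mid \boldsymbol Z]\ge1/2$. Write $G=r^2/(\gamma A+r)$. Since $g\ge r/(\gamma a+r/\theta_0)$ and $E[a]=A$, Jensen's inequality gives
$$rE[\bar\theta]\ge0.45\,rE[g]\ge0.45\,\theta_0G. \tag{8}$$
Using $V_0\le x+(V_0-x)_+$, (7), (8) and Lemma 2, we also obtain
$$E[\bar\theta V_0]\le\{x+3\psi(x)\}E[\bar\theta]\qquad(x\ge1). \tag{9}$$

On $\{\bar\theta<\theta_0\}$, we have $\partial\bar\theta/\partial t_j=-2\gamma\bar\theta e_j^2v_j^3/F''$. The derivative vanishes almost everywhere on the complement. Since $\boldsymbol z_j'\nabla_{\boldsymbol z_j}t_j=2t_j$, the identity of Stein (1981), applied given $\boldsymbol S_0$, yields
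$$-2E[\xi(\bar\theta)]=4E[\bar\theta B;\ \bar\theta<\theta_0],\qquad B=\frac{2\gamma\sum t_je_j^3v_j^5}{F''}\bigg|_{\theta=\bar\theta}\in[0,1+4\theta_0]. \tag{10}$$
By (7), $T(\bar\theta)\le1.2r\bar\theta V_0/\gamma$ and $\hat T(\bar\theta)\le1.2r\bar\theta/\gamma$. Hence, for any $\delta\ge0$,
$$E[L(\bar\theta)+\delta\hat T(\bar\theta)]\le\frac{1.2r}\gamma E[\bar\theta(V_0+\delta)]-\{2r(1-\theta_0)-4(1+4\theta_0)\}E[\bar\theta]. \tag{11}$$

### A.3. Proof of Theorem 1

**Part (i).** Take $\theta_0=1/30$ and $\boldsymbol\zeta_j=\mathbf 0$ for $j\ge2$. Let $\alpha=\|\boldsymbol\zeta_1\|^2\to\infty$ along a fixed direction.

If $\hat\theta>\theta_0$, then $F(\hat\theta)\le0$ gives $\gamma w_1(\theta_0)^2y_1/U_1\le2kp$. This event has probability $O(e^{-c\alpha})$. Since $E[\sup_\theta L(\theta)^2]=O(\alpha^2)$, we get $\Delta=E[L(\bar\theta)]+o(1/\alpha)$.

Almost surely, $t_1/\alpha\to1/U$, $\alpha\bar\theta\to rU/\gamma$ and $B\to1$, where $U$ has the distribution given in Section 2. The variables $\alpha\bar\theta$ are uniformly integrable. Indeed, they are at most $CU_1$ on $\{y_1\ge\alpha/2\}$, and at most $\alpha$ on the complement, which has probability at most $e^{-\alpha/32}$. Using (2) and (10), with Fatou's lemma for the nonnegative terms, we obtain
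$$\liminf\alpha\Delta\ge\frac{r^2}{\gamma^2}E[U^2]-\frac{r(2r-4)}\gamma E[U].$$
Since $E[U^2]/E[U]=(\nu+2)/(\nu-2)$, part (i) follows.

**Part (ii).** Let $\kappa=\min(1/3,1-2/r)$ and $\theta_0=\kappa/10$. For $\theta\ge\theta_0$, all of Lemma 1 applies to $T(\theta)$:

- If $p\ge3$, use $T(\theta)\ge w_1(\theta_0)^2y_1$. Here $\kappa=1/3$, and all constants below are absolute.
- If $p\le2$, use $T(\theta)\ge w_k(\theta_0)^2\sum y_j$ and $kp\ge r>2$. The constants then depend on $p$ and the $e_j$.

Take $K\ge1$ and put $\delta=\min(\gamma-x,\kappa\gamma/10)$. Then
$$\delta\ge K'\gamma^{4/5}r^{-2/3},\qquad K'=\kappa K^{1/5}/10. \tag{12}$$
If $\delta=\gamma-x$, this follows from (3) and $x\ge0.9\gamma$. Otherwise it follows from $\gamma\ge Kr^{-2/3}$. We now replace $x$ by $\gamma-\delta\ge x$, so that
$$\gamma=x+\delta,\qquad (kp/r)^2\psi(x)\le\gamma/K. \tag{13}$$

*Step 1: decomposition.* Let $H(\theta)=\sum w_j^2y_j(1-x/U_j)_+$. By (1) and (2),
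$$L=F+(T-x\hat T)-\delta\hat T-2\xi. \tag{14}$$
We have $F(\hat\theta)\le F(\bar\theta)$. On $\{\hat\theta>\theta_0\}$, the increment of $T-x\hat T$ from $\bar\theta$ to $\hat\theta$ is at most $H(\hat\theta)$, because each $w_j$ is increasing. Therefore
$$\Delta\le E[L(\bar\theta)+\delta\hat T(\bar\theta)]+R_1+R_2, \tag{15}$$
where
$$R_1=E\Big[\sup_{\theta\ge\theta_0}\{4\xi^*(\theta)-\delta\hat T(\theta)\}_+\Big],\qquad R_2=E[H(\hat\theta);\ \hat\theta>\theta_0].$$

*Step 2: the first term of (15) is at most $-cG$.* Suppose that $\gamma\ge100/\kappa$. Since $4\le2r(1-\kappa)$, the expression in braces in (11) is at least $\kappa r$. As $\psi(1)\le E[U^2]\le15$, (9) gives $E[\bar\theta V_0]\le46E[\bar\theta]$. The right side of (11) is thus at most $(0.56+0.12-1)\kappa rE[\bar\theta]$.

Suppose that $\gamma<100/\kappa$. For large $K$, the inequality $\gamma\ge Kr^{-2/3}$ forces $r\ge50$. The expression in braces is then at least $1.8r$. By (9) and (13), the right side of (11) is at most $\{1.2(1+3/K)-1.8\}rE[\bar\theta]$.

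In both cases, (8) proves the claim for all large $K$, with $c$ independent of $K$.

*Step 3: the term $R_1$.* Choose $\theta_0<\theta_1<\dots<\theta_J=\infty$ so that $Q_i:=Q(\theta_i)=2^iQ_0$ for $i<J$ and $Q_J\le2Q_{J-1}$. Note that $Q_0\ge cA$. Put $X_i=4\xi^*(\theta_{i+1})$, $T_i=T(\theta_i)$ and $V(\theta)=T(\theta)/\hat T(\theta)$. Then
$$R_1\le\sum_{i<J}E[\{X_i-\delta T_i/V(\theta_i)\}_+].$$
For positive numbers $X$ and $Y$ and $s\ge0$, we have $(X-Y)_+\le X^{1+s}Y^{-s}$. By Lemma 2, the conditional expectation of the $i$th summand given $\boldsymbol Z$ is therefore at most $CX_i^{1+s}(\delta T_i)^{-s}$ for each $s\in[0,3]$.

On $\{T_i\ge Q_i/2\}$, take $s=0$ or $s=3$. By Lemma 3, the contribution is at most $C\min(Q_i^{1/2},\delta^{-3}Q_i^{-1})$.

On $\{T_i<Q_i/2\}$, take $s=5/4$. By Hölder's inequality and Lemmas 1 and 3, the contribution is at most
$$C\delta^{-5/4}E[T_i^{-4/3}]^{15/16}E[X_i^{72}]^{1/32}\Pr(T_i<Q_i/2)^{1/32}\le C\delta^{-5/4}Q_i^{9/8}e^{-Q_i/1024}\le\frac{C\delta^{-5/4}}{Q_i}.$$
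Summing the geometric series gives
$$R_1\le C\min(\delta^{-1},\delta^{-3}/A)+C\delta^{-5/4}/A. \tag{16}$$
Since $A$, $\gamma$ and $r$ are at least one, (12) shows that, for $K'\ge1$,
$$R_1/G\le Cr^{-2}(\gamma\delta^{-3}+\gamma\delta^{-5/4}+r\delta^{-1}+r\delta^{-5/4})\le C/K'.$$

*Step 4: the term $R_2$.* The function $D(\theta)=\gamma\hat T(\theta)+2kp$ is increasing, and $F(\hat\theta)\le0$ gives $D(\hat\theta)\le4kp$. Hence, on $\{\hat\theta>\theta_0\}$,
$$H(\hat\theta)\le(4kp)^2\Big\{\frac{H(\theta_0)}{D(\theta_0)^2}+\int_{\theta_0}^\infty\frac{dH}{D^2}\Big\}.$$
We have $D\ge(\gamma T+2kp)/\max(1,V)$. By the last bound of Lemma 2, the conditional expectation of the expression in braces is at most
$$\psi(x)\Big\{\frac{T_0}{(\gamma T_0+2kp)^2}+\int_{\theta_0}^\infty\frac{dT}{(\gamma T+2kp)^2}\Big\}\le\frac{2\psi(x)}{\gamma(\gamma T_0+2kp)}.$$
Lemma 1, (13) and $r\le kp$ now give
$$R_2\le\frac{C(kp)^2\psi(x)}{\gamma}\min\Big(\frac1{\gamma A},\frac1{kp}\Big)\le\frac CKG. \tag{17}$$

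For large $K$, Steps 1–4 give (4). Since $\psi(x)\to0$, condition (3) can always be met. Together with (i), this proves the first assertion of the theorem. ∎

### A.4. Proof of Theorem 2

There are designs with $r$ arbitrarily close to $p$. For $p\le2$, Theorem 1(i) therefore excludes every $\gamma$.

Let $p\ge3$. We use the elementary estimate
$$I(\nu+h)\asymp\min(h^2/\nu,\,h)\qquad(h>0). \tag{18}$$
For $C_2\ge1$, put $y=u+C_2\sqrt\nu$, $x=y/(\nu-2)$ and $\sigma=(\nu-2)(1-\nu/y)/2$. Then $\sigma\ge\sqrt\nu/12$ and $E[e^{\sigma(U-x)}]=e^{-I(y)}$. Thus
$$\psi(x)=xE[(U-x)_+]+E[(U-x)_+^2]\le(x/\sigma+2/\sigma^2)e^{-I(y)}\le Cx\nu^{-1/2}e^{-I(y)}.$$
Since $I$ is convex and $I(\nu)=0$, we have $I(y)\ge I(u)+I(\nu+C_2\sqrt\nu)\ge\ell+cC_2$. Also $e^{-\ell}\le\sqrt\nu/k^2$. Hence $k^2\psi(x)\le x/K$ for a large absolute constant $C_2$.

Moreover, $x\le q+3C_2\nu^{-1/2}$. For large $C_0$, (5) therefore implies $\gamma\ge x+Kx^{4/5}p^{-2/3}$. As $r\ge p$, condition (3) holds for every design, and (4) follows.

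To prove (6), we keep the notation of A.3. By (14),
$$\Delta\le E[F(\hat\theta)]+E[H(\bar\theta)]-2E[\xi(\bar\theta)]+R_1+R_2 .$$
Here $\delta\ge cp^{-2/3}$ and $\psi(x)\le\gamma/k^2$. Thus (16) and (17) give $R_1+R_2\le Cp$, and (10) gives $-2E[\xi(\bar\theta)]\le1$. By (7) and Lemma 2,
$$E[H(\bar\theta)]\le C\psi(x)E[g^2a]\le C\psi(x)r/\gamma\le Cp .$$
Let $\theta^*$ minimize $E[L(\theta)]=Q(\theta)-2p\sum w_j$. The minimum is at most zero, so $Q(\theta^*)\le2kp$. Consequently
$$E[F(\hat\theta)]\le E[F(\theta^*)]\le E[L(\theta^*)]+2(\gamma-1)kp .$$
Every PMSE is at least $np$, and (6) follows. ∎

### A.5. Designs with two distinct eigenvalues

Let $k\ge2$, $d_1=1$ and $d_2=\dots=d_k=d$. We let $d\to\infty$ with the $\boldsymbol\zeta_j$ fixed. Any such eigenvalues and vectors are realized by some $\boldsymbol X$ and $\boldsymbol\Xi$. Put $N=(k-1)p$, $y_*=\sum_{j\ge2}y_j$ and $t_*=\sum_{j\ge2}t_j$. Writing $w_*$ for the common value of $w_2,\dots,w_k$, we have
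$$F=(\gamma t_1w_1^2-2pw_1)+(\gamma t_*w_*^2-2Nw_*).$$

The curve $\theta\mapsto(w_1,w_*)$ converges in Hausdorff distance to $([0,1]\times\{0\})\cup(\{1\}\times[0,1])$. On this set, $F$ almost surely has the unique minimizer
$$(w_1,w_*)=\begin{cases}(1,\ \min\{1,N/(\gamma t_*)\})&\text{on }\mathcal J,\\(\min\{1,p/(\gamma t_1)\},\ 0)&\text{off }\mathcal J,\end{cases}$$
where
$$\mathcal J=\Big\{\frac{(\gamma t_1-p)_+^2}{\gamma t_1}<\max_{0\le w\le1}(2Nw-\gamma t_*w^2)\Big\}.$$
The selected weights therefore converge almost surely to these values.

Let $\Delta_\infty$ be the expectation of $L$ at the limiting weights. Since $L\ge-\sum\|\boldsymbol\varepsilon_j\|^2$, Fatou's lemma gives $\liminf_{d\to\infty}\Delta\ge\Delta_\infty$. The same argument applies to a data-dependent penalty that converges almost surely to $\gamma$. We call $\gamma$ *bad* if $\Delta_\infty>0$ for some $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_k$. A bad $\gamma$ is not safe.

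Given $\boldsymbol S_0$ and $\boldsymbol z_1$, the limiting $w_*$ is a bounded nonincreasing function of $t_*$. Stein's identity, applied to smooth nonincreasing approximations, gives $E[w_*\sum_{j\ge2}\boldsymbol z_j'\boldsymbol\varepsilon_j]\le NE[w_*]$. Put $M=\min(N^2/y_*,2N)$. Since $w^2y_*-2Nw\ge-M$ for $w\in[0,1]$,
$$\Delta_\infty\ge E[w_1^2y_1-2w_1\boldsymbol z_1'\boldsymbol\varepsilon_1]-E[M;\mathcal J]. \tag{19}$$
Likewise, $w_1$ is nonincreasing in $t_1$ given the other variables. Hence
$$\Delta_\infty\ge E[y_1-2p-M;\ \mathcal J]-p^2E[y_1^{-1}]. \tag{20}$$

For every $s\in(p,N)$,
$$\{\gamma t_1\le s+2p-p^2/s,\ \ \gamma t_*\le N^2/s\}\subset\mathcal J. \tag{21}$$
Indeed, on this event the left side in the definition of $\mathcal J$ is less than $s$, while $w=s/N$ shows that the right side is at least $s$.

For $s\in(p,N)$ and $h>0$, to be chosen below, we take every $\boldsymbol\zeta_j$ along the first coordinate axis, with
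$$\alpha:=\|\boldsymbol\zeta_1\|^2=s+p+h,\qquad \alpha_*:=\sum_{j\ge2}\|\boldsymbol\zeta_j\|^2=N^2/s-N .$$
Then $E[y_1]=s+2p+h$ and $E[y_*]=N^2/s$.

The next two lemmas concern sequences with $k\to\infty$ and $3\le p\le k^\beta$. Put $b=1-\beta/3$, so that $kp^{-1/3}\ge k^b$, and put $\omega=q-1$. By (18),
$$\omega\asymp(\ell/\nu)^{1/2}+(\ell+1)/\nu,\qquad q=O(\log k). \tag{22}$$

**Lemma 4.** *If $\nu p^{-4/3}\to\infty$ and $(\gamma-1)_+p^{2/3}\to0$, then $\gamma$ is eventually bad.*

*Proof.* Since $Np^{-4/3}\to\infty$, we can choose $s$ with $sp^{-4/3}\to\infty$, $s=o(N)$, $s=o(\nu)$ and $(\gamma-1)_+\sqrt s\to0$. Let $h=\sqrt s$.

The variable $(y_1-E[y_1])/(2\sqrt s)$ is asymptotically standard normal. From $\operatorname{Var}(y_*)\le4N^2/s$, we get $y_*=(N^2/s)\{1+o_P(s^{-1/2})\}$. By Lemma 2, both $t_1/y_1$ and $t_*/y_*$ are $1+o_P(s^{-1/2})$. Also $p^2/s=o(\sqrt s)$. Applying (21) with $s-\sqrt s$ in place of $s$ gives $\liminf\Pr(\mathcal J)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

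On $\mathcal J$, the first integrand in (19) equals $\alpha-\|\boldsymbol\varepsilon_1\|^2$. Off $\mathcal J$, it is at least $-(\boldsymbol z_1'\boldsymbol\varepsilon_1)^2/y_1$, which is at least $-\|\boldsymbol\varepsilon_1\|^2$. Splitting at $y_1=E[y_1]/2$ and at $y_*=E[y_*]/2$, and using Lemma 1, we obtain
$$E[(\boldsymbol z_1'\boldsymbol\varepsilon_1)^2/y_1]=O(1+p^2/s),\qquad E[(M-s)_+]\le4s^{3/2}/N+2Ne^{-N/32}.$$
Both are $o(\sqrt s)$, and so is $E|\|\boldsymbol\varepsilon_1\|^2-p|\le\sqrt{2p}$. Hence $\Delta_\infty\ge\sqrt s\{\Pr(\mathcal J)-o(1)\}$, which is eventually positive. ∎

**Lemma 5.** *Suppose that $\omega\ge p^{-2/3}$ and $\ell\ge b\log k$, and fix $0<\eta<1$. Eventually, every $\gamma\le1+(1-\eta)\omega$ is bad.*

*Proof.* Put $\bar\omega=\min(\omega,1)$. Then $\omega\le q\bar\omega$ and $\nu^{-1/2}+N^{-1/2}+p^{-2/3}\le C\bar\omega$. For a small constant $\eta'\le\eta/8$, take
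$$s=\eta'N/q,\qquad h=\eta'\bar\omega s .$$
We have $s/p\to\infty$ and $h^2/s\ge ck^b/\log k$.

*Step 1: the loss on $\mathcal J$.* By Lemma 1, outside an event of probability at most $2e^{-ch^2/s}$,
$$y_1\ge E[y_1]-h/4,\qquad y_*\ge\{1-h/(8s)\}E[y_*].$$
These inequalities imply $y_1-2p-M\ge h/2$. In all cases, $y_1-2p-M\ge-2kp$. The exceptional probability is smaller than any power of $k^{-1}$, whereas $h\le kp\le k^4$ and $p^2/s\ge1/k$. Thus (20) and Lemma 1 give
$$\Delta_\infty\ge\tfrac12h\Pr(\mathcal J)-Cp^2/s. \tag{23}$$

*Step 2: the probability of $\mathcal J$.* Realize $U$ as $1/\{c_{\rm M}(\boldsymbol S_0^{-1})_{11}\}$, and write
$$t_1=\alpha/U+\Lambda_1+\tau_1,\qquad t_*=\alpha_*/U+\Lambda_*+\tau_*.$$
Here $\Lambda_1$ and $\Lambda_*$ are linear in the errors, $\tau_1=c_{\rm M}\boldsymbol\varepsilon_1'\boldsymbol S_0^{-1}\boldsymbol\varepsilon_1$, and $\tau_*=c_{\rm M}\sum_{j\ge2}\boldsymbol\varepsilon_j'\boldsymbol S_0^{-1}\boldsymbol\varepsilon_j$. By Lemma 2 with zero means and Markov's inequality, the event
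$$\mathcal A=\big\{\tau_1/p\le1+C(\nu^{-1/2}+p^{-1/2}),\ \ \tau_*/N\le1+C(\nu^{-1/2}+N^{-1/2})\big\}$$
has probability at least $1/2$ for an absolute constant $C$.

The partitioned inverse has the form $c_{\rm M}\boldsymbol S_0^{-1}=\boldsymbol f\boldsymbol f'/U+\boldsymbol R$, where $(\boldsymbol f,\boldsymbol R)$ is independent of $U$ (Muirhead, 1982, Theorem 3.2.10). Hence $\Pr(\mathcal A\mid U)$ is nondecreasing in $U$. Reversing the sign of $\boldsymbol\varepsilon_1$, or of all the other errors, reverses the sign of $\Lambda_1$ or $\Lambda_*$, respectively, and preserves $U$, $\tau_1$ and $\tau_*$. With $u_1=1+(1-\eta/2)\omega$, it follows that
$$\Pr(\mathcal A,\ U\ge u_1,\ \Lambda_1\le0,\ \Lambda_*\le0)\ge\tfrac18\Pr(U\ge u_1).$$

On this event, $\gamma/U\le1-\eta\bar\omega/4$. Since $\gamma\le q$, we obtain
$$\gamma t_*\le N^2/s-\eta\bar\omega\alpha_*/4+CqN\bar\omega,\qquad \gamma t_1\le s+2p-\eta\bar\omega s/8+Cqp(\bar\omega+p^{-1/2}).$$
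As $\alpha_*\ge qN/(2\eta')$, the first bound is at most $N^2/s$ when $\eta'$ is small. For the second bound, note that
$$\frac{qp(\bar\omega+p^{-1/2})+p^2/s}{\bar\omega s}=O\Big\{q^2\Big(\frac{p^{1/6}}k+\frac{p^{2/3}}{k^2}\Big)\Big\}\to0 .$$
By (21), eventually $\Pr(\mathcal J)\ge\Pr(U\ge u_1)/8$.

*Step 3: conclusion.* We have $(\nu-2)u_1\le\nu+(1-\eta/2)(u-\nu)$. By Stirling's formula, the $\chi^2_\nu$ density at $y\ge\nu$ is at least $c\sqrt\nu\,y^{-1}e^{-I(y)}$. Integrate this bound over
$$\nu+(1-\eta/2)(u-\nu)\le y\le\nu+(1-\eta/4)(u-\nu).$$
This interval has length at least $c\sqrt\nu$. On it, convexity gives $I(y)\le(1-\eta/4)\ell$. Thus $\Pr(\mathcal J)\ge cq^{-1}e^{-(1-\eta/4)\ell}$. Since $e^{-\ell}=\sqrt\nu/k^2$,
$$\frac{h\Pr(\mathcal J)}{p^2/s}\ge c\,\bar\omega\sqrt\nu\,q^{-3}e^{\eta\ell/4}\ge\frac{c\,k^{\eta b/4}}{(\log k)^3}\to\infty .$$
All these bounds are uniform in $\gamma\le1+(1-\eta)\omega$, so (23) proves the lemma. ∎

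### A.6. Proofs of Theorem 3 and Corollary 1

As $k\to\infty$, (22) leaves two cases.

- If $\ell\ge b\log k$, then $\omega\asymp(\log k/\nu)^{1/2}+\log k/\nu$ and $\nu^{-1/2}=o(\omega)$.
- If $\ell<b\log k$, then $\sqrt\nu>k^{2-b}\ge k^bp^{2/3}$. Hence $\omega$, $\nu^{-1/2}$ and $\rho-p^{-2/3}$ are all $o(p^{-2/3})$.

In both cases, $\rho\asymp\omega+p^{-2/3}$ and $\nu^{-1/2}=o(\rho)$. Furthermore, $\omega\ge p^{-2/3}$ implies $\ell\ge b\log k$ for large $k$, while $\omega\le p^{-2/3}$ implies $\nu p^{-4/3}\to\infty$.

The right side of (5) is therefore at most $1+C_1\rho$. If $\omega p^{2/3}\to\infty$, it equals $1+\{1+o(1)\}\omega$, because $(1+\omega)^{4/5}p^{-2/3}=o(\omega)$. Theorem 2 gives the claims of safety in (i) and (ii). Lemma 5 gives the remaining claim of (ii).

For (i), we show that there are $c_1$ and $k_0$ such that every $\gamma\le1+c_1\rho$ is bad when $k\ge k_0$. Otherwise there is a sequence with $k\to\infty$ and $(\gamma-1)_+=o(\rho)$ along which $\gamma$ is never bad. On a subsequence, either $\omega\ge p^{-2/3}$ throughout or $\omega\le p^{-2/3}$ throughout. The first case contradicts Lemma 5 with $\eta=1/2$, and the second contradicts Lemma 4. This proves Theorem 3.

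Parts (a) and (b) of Corollary 1 are the cases $\gamma=1$ and $\gamma=1+(p+1)/(\nu-2)$. For (c), in the designs of A.5,
$$\frac{\hat\lambda_{\rm M}}{c_{\rm M}}=\Big\{1-\frac{2\sum t_je_j^3}{r\sum t_je_j^2}\Big\}^{-1}\to1+\frac2{p-2}\qquad\text{almost surely as }d\to\infty .$$
This limit is bad when $2/(p-2)\le c_1\rho$. By A.5, the PMSE then exceeds that of LS for suitable parameters and all large $d$. ∎
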